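\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Chains of $H$-Functions with Independent Inputs\\ Have Minimax Rate $d^{5/6}N^{-1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A general monotone function of $d$ variables can be estimated from $N$ observations only at the rate $N^{-1/d}$. In their model for dense weighted networks, Leinwand and Pipiras suggested building such functions by chaining monotone functions of two variables. We determine the statistical cost of this construction. Suppose that $d\ge3$ observed inputs are independent and uniform, that each enters the chain once, and that responses lie in $[0,1]$. When the tree and all its links are unknown, and no continuity is assumed, the minimax squared error is $\min\{1,d^{5/6}N^{-1/3}\}$ up to absolute constants. The lower bound holds without noise and comes from coalescing random walks. For a $d$-partite hypergraph with $n$ nodes per part and latent sociabilities, the upper bound increases by $O(dn\log(2N)/N)$. These upper bounds use exhaustive search. Given the tree and a bound on the noise variance, an estimator with $O(dN^{4/3})$ operations attains the minimax rate in absolute error for observed inputs, up to a factor that depends only on the tree. That factor is polynomial in $d$ at logarithmic depth. Without the tree, statistical query algorithms need exponential resources, even for balanced trees.
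\end{abstract}
\textbf{Keywords:} Weighted Hypergraphs; $H$-functions; Isotonic Regression; Minimax Rates; Coalescing Random Walks

\section{Introduction}\label{s:intro}

Consider weights $W_{u_1\cdots u_d}$ attached to groups of $d$ nodes. Each node carries a sociability $\Psi_u\in[0,1]$, and the expected weight is monotone in each sociability. For $d=2$, this is one block of the network model of Leinwand and Pipiras \cite{LP}. How many weights must be seen before their dependence on the sociabilities can be learned? With monotonicity as the only assumption, the model is
\begin{equation}\label{e:general}
\E(W_{u_1\cdots u_d}\mid\Psi)=H(\Psi_{u_1},\ldots,\Psi_{u_d}).
\end{equation}
Even if the sociabilities are observed, the best squared error from $N$ weights is then $N^{-1/d}$, up to logarithms \cite{HWCS,DZ}.

In Appendix E of \cite{LP}, higher dimensional $H$-functions are built by feeding the output of one bivariate $H$-function into another. With four inputs, this gives expressions such as
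\begin{equation}\label{e:examples}
H_3\big(H_2(H_1(\psi_1,\psi_2),\psi_3),\psi_4\big)
\qquad\text{or}\qquad
H_3\big(H_1(\psi_1,\psi_2),H_2(\psi_3,\psi_4)\big).
\end{equation}
We call these expressions \emph{chains}, and their bivariate pieces \emph{links}. Leinwand and Pipiras name hypergraphs as a possible application. They caution that chains need not be identifiable, and they do not estimate them.

Since every link has two arguments, one might hope for the bivariate rate $N^{-1/2}$. However, a link may jump, so it can turn a small error in its argument into a large error in its value. The usual analysis of compositions, which multiplies Lipschitz or H\"older constants, gives nothing. Our main result, Theorem \ref{T:minimax}, is that for $d\ge3$ independent uniform inputs, each used once, and weights in $[0,1]$,
\begin{equation}\label{e:main}
\inf_{\hat f}\ \sup_{f\text{ a chain}}\ \E\|\hat f-f\|_2^2\ \asymp\ \min\bigg\{1,\Big(\frac{d^{5/2}}{N}\Big)^{1/3}\bigg\}.
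\end{equation}
The implied constants are absolute, and the tree is unknown. Thus the exponent of $N$ stops deteriorating at $d=3$, and uniformly consistent estimation is possible exactly when $N/d^{5/2}\to\infty$. In addition to (\ref{e:main}), we obtain:
\begin{itemize}
\item An extension to one $d$-partite block of a hypergraph, with uniformly sampled hyperedges and unobserved sociabilities;
\item For a known tree and noise bound, a polynomial time estimator whose absolute error has the optimal dependence on the sample size and the noise level, with a constant that may grow exponentially in the depth;
\item A bootstrap that approximates the distribution of a typical hyperedge's weight, when the weight distributions are stochastically ordered;
\item An exponential lower bound for statistical query algorithms that are not told the tree.
\end{itemize}

Several other restrictions of (\ref{e:general}) are known to remove the dimension from the exponent. They include monotone single index models \cite{BDJ} and entirely monotone functions \cite{FGS}. Neither class contains all bivariate monotone functions. Rates for compositions are given in \cite{HM,SH}, where the components are smooth and the architecture is fixed as $N$ grows. Unrestricted monotone tensors with latent orders are studied in \cite{PS}, and there the exponent again deteriorates with $d$. Chains also appear in economics, as nested separable utilities \cite{Gorman}. We know of no earlier minimax result for chains of arbitrary monotone links.

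The closest earlier idea is that of Meka and Zuckerman \cite{MZ}, who compress a monotone branching program by rounding the acceptance probabilities of its states. It was used for learning with membership queries in \cite{GKM}. We adapt that rounding to trees. Random representatives and a variance inequality are added to obtain the sharp power of $d$. Learning a tree from its correlations with the response has precedents for Boolean formulas \cite{Schapire,MSS}. Our lower bound uses the duality of coalescing walks \cite{Arratia}, and is motivated by their noise sensitivity \cite{Tsirelson}.

Section \ref{s:model} sets up the model, and Section \ref{s:means} describes the structure of chains. Section \ref{s:minimax} gives the minimax rate. Sections \ref{s:known} and \ref{s:boot} treat efficient estimation and resampling, and Section \ref{s:unknown} treats computation when the tree is unknown. The longer proofs are in the appendix.

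\section{Model formulation}\label{s:model}

Let $T$ be a rooted binary tree with leaves $1,\ldots,d$. We identify a vertex with the set $S$ of leaves below it, so the root is $[d]=\{1,\ldots,d\}$. The children of an internal vertex $S$ are written $A$ and $B$, with $|B|\le|A|$. The depth $D$ is the largest distance from the root to a leaf.

\begin{definition}(Chain.)
A \emph{link} is a Borel function $[0,1]^2\to[0,1]$ which, in each of its arguments, is either non-decreasing throughout or non-increasing throughout. Given a link $H_S$ at each internal vertex, put
\[
V_{\{i\}}=\psi_i,\qquad V_S=H_S(V_A,V_B).
\]
The function $(\psi_1,\ldots,\psi_d)\mapsto V_{[d]}$ is a \emph{chain on $T$}.
\end{definition}

An $H$-function in the sense of \cite{LP} is a link that sends two independent uniform variables to a uniform variable. We do not impose this normalization. Positive, negative and Simpson associations are all allowed, as are projections.

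We observe $N$ independent copies of a pair $(X,W)$, where $W\in[0,1]$ and $f(x)=\E(W\mid X=x)$ is a chain. There are two designs.
\begin{itemize}
\item In the \emph{observed design}, $X$ is uniform on $[0,1]^d$ and $\psi_i=X_i$.
\item In the \emph{latent design}, there are $d$ known groups of $n\ge2$ nodes each. The hyperedge $X$ is uniform on $[n]^d$, and $\psi_i=\Psi_{i,X_i}$ for arbitrary unknown numbers $\Psi_{i,u}\in[0,1]$. A hyperedge that is drawn twice receives two independent weights.
\end{itemize}
Norms are taken under the law of $X$. The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line.

\begin{example}\label{x:noise}(Additive error and failure.)
Let $V$ be a chain, let $\eta$ be independent noise, and let $W=\varphi(V,\eta)\in[0,1]$, with $\varphi$ non-decreasing in $V$. After any increasing transformation of the weights into $[0,1]$, this covers the $H$-Normal model and the failure model of \cite{LP}, with an arbitrary weight distribution. The mean $\E(W\mid X)$ is a non-decreasing function of $V$, and this function can be absorbed into the root link.
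\end{example}

\begin{example}(Familiar subclasses.)
Let $\varphi,\varphi_1,\ldots,\varphi_d$ be bounded and monotone, with $\varphi$ taking values in $[0,1]$. Then $\varphi(\varphi_1(\psi_1)+\cdots+\varphi_d(\psi_d))$ is a chain on every tree. Any formula in minima and maxima that uses each input once is also a chain.
\end{example}

\section{Partial means}\label{s:means}

The values $V_S$ are not identifiable. We work instead with the \emph{partial means} and their standard deviations,
\[
\theta_S(z)=\E f(z,X_{S^c}),\qquad r_S^2=\operatorname{Var}\theta_S(X_S).
\]
At a leaf, $\theta_S$ is the normalized expected degree of a node. At the root, it is $f$.

\begin{lemma}\label{L:order}
Let $f$ be a chain on $T$, let $S$ be a vertex, and let $z,z'$ be two values of $X_S$. Then
\begin{equation}\label{e:isometry}
\E|f(z,X_{S^c})-f(z',X_{S^c})|=|\theta_S(z)-\theta_S(z')|.
\end{equation}
If $\theta_S(z)<\theta_S(z')$, then $f(z,\cdot)\le f(z',\cdot)$. Both statements remain true when $f$ is replaced by the partial mean at an ancestor of $S$. For internal $S$, moreover, $r_A^2+r_B^2\le r_S^2\le1/4$.
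\end{lemma}
\begin{proof}
The value $f(z,y)$ depends on $z$ only through $V_S$. It is monotone in $V_S$, in a direction that does not depend on $y$. Hence $f(z,\cdot)-f(z',\cdot)$ has a single sign, and it keeps that sign when some coordinates are averaged out. This proves all but the last statement. After centering, $\theta_A$ and $\theta_B$ are the projections of $\theta_S$ onto two orthogonal subspaces, which gives the variance inequality.
\end{proof}

By (\ref{e:isometry}), an error measured on the scale of partial means is not amplified on average, however discontinuous the later links are. This leads to the following entropy bound.

\begin{theorem}\label{T:entropy}
Let $d\ge2$ and $0<\varepsilon\le1$. There is a finite set $\mathcal N$ of $[0,1]$-valued functions such that every chain, on any tree with $d$ leaves, is within $\varepsilon$ of $\mathcal N$ in $L^1$, and
\[
\log|\mathcal N|\le
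\begin{cases}
Cd^{5/2}\varepsilon^{-2}&\text{in the observed design},\\
Cd^{5/2}\varepsilon^{-2}+dn\log(18d/\varepsilon)&\text{in the latent design}.
\end{cases}
\]
\end{theorem}

For comparison, the $L^1$ entropy of all bounded monotone functions of $d$ variables has order $\varepsilon^{-d}$ for fixed $d$ \cite{GW}.

\section{Minimax estimation}\label{s:minimax}

Let $R=\inf_{\hat f}\sup\E\|\hat f-f\|_2^2$. The supremum is over all trees, all links, all laws of $W\in[0,1]$ with conditional mean $f$, and, in the latent design, all sociabilities.

\begin{theorem}\label{T:minimax}
Let $d\ge3$ and $N\ge1$.
\begin{enumerate}
\item[(a)] In the observed design,
\[
c\min\{1,d^{5/6}N^{-1/3}\}\le R\le C\min\{1,d^{5/6}N^{-1/3}\}.
\]
The lower bound holds even if $f$ is $\{0,1\}$-valued, $W=f(X)$, and the tree is known to add one input at a time, as on the left of (\ref{e:examples}).
\item[(b)] In the latent design,
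\[
R\le C\Big(d^{5/6}N^{-1/3}+\frac{dn\log(2N)}N\Big).
\]
If $n$ is a power of two and $N\le n^3$, then also $R\ge c\min\{1,\,d^{5/6}N^{-1/3}+dn/N\}$.
\end{enumerate}
\end{theorem}

The upper bounds are attained by least squares over the set $\mathcal N$ of Theorem \ref{T:entropy}.

The power $5/2$ can be read off from the tree that adds one input at a time. For a total error of $\varepsilon$, each of about $d$ links must be known to accuracy $\varepsilon/d$. Its accumulated argument then needs $d/\varepsilon$ levels. Its new argument needs only $\sqrt d/\varepsilon$ levels, since the variances of the $d$ leaf means sum to at most one. The links together have $d\cdot(d/\varepsilon)\cdot(\sqrt d/\varepsilon)$ entries. The lower bound shows that this count cannot be improved. To prove it, we construct chains in which errors made at different links do not cancel.

\section{Estimation with a known tree}\label{s:known}

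Leinwand and Pipiras estimate sociabilities by ranking nodes according to their degrees. Lemma \ref{L:order} suggests repeating that step at every vertex of the tree. In this section, $T$ is known, and so is a number $\sigma\in[0,1]$ with $\E(W-f(X))^2\le\sigma^2$.

\subsection{One pass through the tree}

A pass takes a preliminary estimate $g$ with values in $[0,1]$, a resolution $m$ and a batch size $s$. The \emph{height} of a vertex is its largest distance to a leaf below it. We use a fresh batch of $s$ observations for each height $0,\ldots,D$, and visit the vertices in order of height.
\begin{enumerate}
\item Divide the values of $X_S$ into cells. At a leaf, the cells are $m$ equal intervals in the observed design, and the $n$ nodes in the latent design. At an internal vertex, they are the level sets of $(\hat\theta_A,\hat\theta_B)$.
\item For a cell $I$ with probability $p_I>0$, compute
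\begin{equation}\label{e:cell}
\hat\mu_I=\E\big(g(X)\mid X_S\in I\big)+\frac1{sp_I}\sum_{(X,W)\text{ in the batch}}(W-g(X))\one\{X_S\in I\}.
\end{equation}
The probability $p_I$ and the first term are computed from the known law of $X$.
\item On $I$, let $\hat\theta_S$ be the point of $\{0,1/m,\ldots,1\}$ nearest to $\hat\mu_I$. On null cells, let it be $0$.
\end{enumerate}
The pass returns $\hat\theta_{[d]}$.

\subsection{Repeated passes}

We start with $g=0$, and use the output of each pass as $g$ in the next, doubling $m$ each time. As $g$ improves, the variance in (\ref{e:cell}) falls toward that of the noise. Appendix \ref{a:known} specifies $m$ and $s$. Define
\[
\varrho(N)=\Big(\frac{\sigma^2}N\Big)^{1/4}+\frac1{N^{1/3}}+\sigma\sqrt{\frac nN}+\frac nN,
\]
with the convention that $n=0$ in the observed design.

\begin{theorem}\label{T:known}
Let $T$ be a known tree with $d\ge3$ leaves and depth $D$, and suppose that $\E(W-f(X))^2\le\sigma^2$ for a known $\sigma\in[0,1]$.
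\begin{enumerate}
\item[(a)] In either design, repeated passes use $O(dN^{4/3})$ arithmetic operations and give
\[
\E\|\hat f-f\|_1\le C\varrho\Big(\frac N{Dd^4\,16^D}\Big).
\]
\item[(b)] In the observed design, every estimator has $\sup\E\|\hat f-f\|_1\ge c\varrho(N)$ over this model. The same holds in the latent design if $n$ is a power of two and $n\le N\le n^3$.
\end{enumerate}
\end{theorem}

For a balanced tree, $Dd^416^D=O(d^8\log d)$. In that case, $n\cdot\mathrm{poly}(d,1/\varepsilon)$ observations suffice to predict the means of all $n^d$ hyperedges with average error $\varepsilon$.

\section{Bootstrap}\label{s:boot}

A main purpose of estimation in \cite{LP} is to generate new weights on the same nodes. This requires the law $Q_x$ of $W$ given $X=x$, and not only its mean. Let $\hat f$ take values in $[0,1]$, and let $0<\varepsilon\le1$. Divide the hyperedges into strata according to $\lfloor\hat f/\varepsilon\rfloor$, and take $N'\ge\varepsilon^{-3}$ further observations. Let $Q_x^*$ be the empirical law of those new weights that fall in the stratum of $x$, or a point mass at zero if there are none. A replicate weight for $x$ is a draw from $Q_x^*$.

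\begin{corollary}\label{C:boot}
Suppose that any two of the laws $Q_x$ are stochastically ordered, as in Example \ref{x:noise}. If $\E\|\hat f-f\|_1\le\varepsilon$, then $\E\,\mathcal W_1(Q^*_X,Q_X)\le5\varepsilon$, where $\mathcal W_1$ is the Wasserstein distance and $X$ is an independent hyperedge.
\end{corollary}
\begin{proof}
Stochastic ordering gives $\mathcal W_1(Q_x,Q_{x'})=|f(x)-f(x')|$. By convexity, the expected distance from $Q_X$ to the law of $W$ in the stratum of $X$ is at most $2\E\|\hat f-f\|_1+\varepsilon\le3\varepsilon$. An empirical law based on $k$ points of $[0,1]$ has expected $\mathcal W_1$ error at most $(k+1)^{-1/2}$, including when $k=0$. For a stratum of probability $p$, this has mean at most $(N'p)^{-1/2}$. There are at most $2/\varepsilon$ strata, so their total contribution is at most $\sum\sqrt{p/N'}\le\sqrt{2/(\varepsilon N')}\le2\varepsilon$.
\end{proof}

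\section{Computation with an unknown tree}\label{s:unknown}

Theorem \ref{T:minimax} shows that ignorance of the tree does not change the worst case rate. It does change the computational problem. A \emph{statistical query algorithm} with tolerance $\tau$ \cite{Kearns} adaptively chooses functions $q(x,w)\in[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $\E q(X,W)$.

\begin{theorem}\label{T:sq}
Consider the observed design, with $d\ge4$ a power of two and $0<\varepsilon\le c$. Suppose that a statistical query algorithm makes at most $Q$ queries of tolerance $\tau$. Suppose also that, for every $\{0,1\}$-valued chain $f$ of depth $\log_2d$ with $W=f(X)$, it returns $\hat f$ with $\|\hat f-f\|_1\le\varepsilon$ with probability at least $2/3$. Then
\[
Q/\tau^2\ge c\exp\big(c\min\{d,\varepsilon^{-2}\}\big).
\]
\end{theorem}

When such a tree is given, one pass with $g=0$ needs only the numbers $\E(W\one\{X_S\in I\})$. It is then a statistical query algorithm with $Q$ and $1/\tau$ polynomial in $d$ and $1/\varepsilon$.

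\section{Conclusions}

With independent inputs, chaining replaces the exponential sample size of multivariate isotonic regression by one of exact order $d^{5/2}/\varepsilon^3$ for a small squared error $\varepsilon$. No smoothness or parametric form is needed for the links.

Two computational questions remain open. Our efficient estimator is rate optimal in absolute error, but at a constant noise level we can bound its squared error only by order $N^{-1/4}$, rather than $N^{-1/3}$. Its guarantee also deteriorates exponentially with the depth, and we do not know whether that is avoidable. Finally, we have treated a single block whose groups of nodes are known. Community detection is not addressed.

\appendix
\bigskip
\noindent Appendix \ref{a:upper} proves the entropy bound and the upper bounds in Theorem \ref{T:minimax}. Appendix \ref{a:lower} proves the lower bounds in that theorem. Appendices \ref{a:known} and \ref{a:sq} prove Theorems \ref{T:known} and \ref{T:sq}. Two elementary lemmas and two standard statistical facts are collected in Appendix \ref{a:aux}.

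\section{Upper bounds for an unknown tree}\label{a:upper}

\subsection{Proof of Theorem \ref{T:entropy}}

Put $\delta=\varepsilon/(17d)$, and fix a chain $f$ on a tree $T$. We approximate $f$ by a function computed from finite monotone tables, and then count the possible tables.

\emph{Labels and representatives.} For each vertex $S$, Lemma \ref{L:quant} gives a label $q_S(z)\in[m_S]$, which is a non-decreasing function of $\theta_S(z)$. Each label has positive probability, and
\begin{equation}\label{e:mS}
m_S\le1+2r_S/\delta\le1+1/\delta.
\end{equation}
If $X_S$ and $X'_S$ are conditionally independent and identically distributed given their common label, then
\begin{equation}\label{e:resample}
\E|\theta_S(X_S)-\theta_S(X'_S)|\le8\delta.
\end{equation}
For every $S$ and $\ell$, draw a representative $Z_S(\ell)$ from the law of $X_S$ given $q_S(X_S)=\ell$. In the observed design, also divide each coordinate into $\lceil1/\delta\rceil$ equal bins, and draw a uniform representative from each bin. All these draws are independent of each other and of $X$.

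\emph{Approximation.} Start from $\xi=X$. In the observed design, first replace the coordinates of $\xi$, one at a time, by the representatives of their bins. Then visit all vertices, children before parents. At $S$, replace $\xi_S$ by $Z_S(q_S(\xi_S))$.

Just before a replacement, $\xi$ is independent of the representatives about to be used. The replacement therefore resamples $\xi_S$ from its conditional law given the label or bin. By induction, $\xi$ has the same product law as $X$ at every stage, when we average over the representatives too. In particular, $\xi_{S^c}$ has the law of $X_{S^c}$, and is independent of the old and new values of $\xi_S$.

By (\ref{e:isometry}) and (\ref{e:resample}), each of the $2d-1$ vertex replacements changes $f(\xi)$ by at most $8\delta$ in mean. Each bin replacement changes it by at most $\delta$ in mean, because $\theta_{\{i\}}$ is monotone with values in $[0,1]$. Let $\tilde f(X)$ be the final value of $f(\xi)$, rounded down to a multiple of $\delta$. Then
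\[
\E\|\tilde f-f\|_1\le8(2d-1)\delta+d\delta+\delta\le\varepsilon.
\]
Fix representatives for which $\|\tilde f-f\|_1\le\varepsilon$.

\emph{Counting.} The function $\tilde f$ is computed by tables. At a leaf, a table maps the bin or node to a label. At an internal vertex, the table is
\[
(\ell_A,\ell_B)\longmapsto q_S\big(Z_A(\ell_A),Z_B(\ell_B)\big).
\]
A final table maps the root label to the output. A larger label has a representative with a larger partial mean. By Lemma \ref{L:order}, the internal tables are therefore non-decreasing in each argument. The output table is non-decreasing as well, and in the observed design the leaf tables are monotone.

There are at most $2^{a+b}$ non-decreasing maps from $[a]$ to $[b]$. Applying this for each value of $\ell_B$, the number of possible tables at $S$ is at most $2^{(m_A+m_S)m_B}$. By (\ref{e:mS}) and $r_A\le r_S$,
\[
(m_A+m_S)m_B\le2\Big(1+\frac{2r_S}\delta\Big)\Big(1+\frac{2r_B}\delta\Big)\le\frac C\delta+\frac{8r_Sr_B}{\delta^2}.
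\]
Lemma \ref{L:tree} now gives
\begin{equation}\label{e:budget}
\sum_{S\text{ internal}}(m_A+m_S)m_B\le\frac{Cd}\delta+\frac{8\sqrt d}{\delta^2}\le\frac{Cd^{5/2}}{\varepsilon^2}.
\end{equation}

Let $\mathcal N$ consist of all functions computed by such tables, on any tree, with sizes $m_S\le1+1/\delta$ that satisfy (\ref{e:budget}). There are at most $(2d)^d$ trees and $(1+1/\delta)^{2d}$ choices of sizes. There are at most $2^{C/\delta}$ output tables, and in the observed design at most $2^{Cd/\delta}$ choices of leaf tables. Together, these contribute at most $Cd/\delta\le Cd^2/\varepsilon$ to $\log|\mathcal N|$. In the latent design, there are instead at most $(18d/\varepsilon)^{dn}$ choices of leaf tables. Adding (\ref{e:budget}) completes the proof. \qed

\subsection{Proof of the upper bounds in Theorem \ref{T:minimax}}

We always have $R\le1$, so assume that $\varepsilon=(d^{5/2}/N)^{1/3}\le1$. Let $\hat f$ be the least squares estimator over $\mathcal N$. For $[0,1]$-valued functions, $\|g-f\|_2^2\le\|g-f\|_1$. Lemma \ref{L:standard}(a) therefore gives
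\[
\E\|\hat f-f\|_2^2\le2\varepsilon+C(1+\log|\mathcal N|)/N.
\]
Both bounds follow from Theorem \ref{T:entropy}, since $d^{5/2}/(\varepsilon^2N)=\varepsilon$ and $d/\varepsilon\le N$. \qed

\section{Lower bounds from coalescing walks}\label{a:lower}

\subsection{A random chain}

Let $L=\lfloor d/3\rfloor$, and let $m$ be the least power of two with $m\ge\max\{2,(N/L)^{1/3}\}$. Put $m_*=3m-2$. Round each of the first $3L$ inputs to one of $m$ equally likely levels $0,\ldots,m-1$. Under the assumptions of part (b), $m$ divides $n$, so this can be done in either design. Group the rounded inputs into triples $(x_j,y_j,z_j)$ for $j=1,\ldots,L$. The other inputs are ignored.

Draw an \emph{environment} of independent variables: for $j\in[L]$, $a\in\mathbb Z$ and levels $x,y$, let
\[
t_{j,a}\text{ be uniform on }\{0,\ldots,m_*-1\},\qquad\omega_{j,a,x,y}\text{ be uniform on }\{0,1\}.
\]
Define steps, a walk and a function by
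\begin{gather*}
\xi_j(a)=\one\{x_j+y_j+\omega_{j,a,x_j,y_j}+z_j>t_{j,a}\},\\
Y_0=0,\qquad Y_j=Y_{j-1}+\xi_j(Y_{j-1}),\qquad f=\one\{Y_L\ge\lceil L/2\rceil\}.
\end{gather*}
The observations are noiseless, so $W=f(X)$.

For every environment, $f$ is a chain on the tree that adds one input at a time. To see this, order pairs lexicographically. Round $j$ consists of the three maps
\begin{align*}
(a,\ x)&\mapsto(a,x),\\
((a,x),\ y)&\mapsto(a,\ x+y+\omega_{j,a,x,y}),\\
((a,v),\ z)&\mapsto a+\one\{v+z>t_{j,a}\}.
\end{align*}
Each is non-decreasing in both arguments. For the second map, raising $x$ or $y$ by one compensates for any change of the bit. For the third, raising $a$ by one compensates for any change of the indicator. Only finitely many states occur, so they can be embedded in order in $[0,1]$, and the maps extend to links. The first map is not needed in round $1$.

Define the dual walk, backward in time, by
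\[
Y_L^*=\lceil L/2\rceil,\qquad Y^*_{j-1}=Y^*_j-\xi_j(Y_j^*-1).
\]
Since the steps are $0$ or $1$, we have $a+\xi_j(a)\ge Y_j^*$ exactly when $a\ge Y_{j-1}^*$. Thus $f=\one\{Y_j\ge Y^*_j\}$ for every $j$. The variable $Y_{j-1}$ depends only on the inputs and environment of rounds before $j$. The variable $Y_j^*$ depends only on those of rounds after $j$.

\subsection{Three facts about the walks}

Unless stated otherwise, probabilities average over both inputs and environment. Write $\Sigma_j=x_j+y_j+z_j$. Given the inputs, the steps $\xi_j(a)$ at different sites $a$ are independent Bernoulli variables with mean $p=(\Sigma_j+1/2)/m_*$. We have
\[
\E p=\frac12,\qquad\operatorname{Var}p=\frac{m^2-1}{4(3m-2)^2}\le\frac1{16}.
\]

\emph{(i) One walk.} Both $Y$ and $Y^*$ have independent fair steps. The atoms of a Binomial$(k,1/2)$ law are at most $(k+1)^{-1/2}$. Hence
\begin{equation}\label{e:atoms}
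\P(Y_{j-1}=a)\le j^{-1/2},\qquad\P(Y_j^*=a)\le(L-j+1)^{-1/2}.
\end{equation}
Also, $\P(Y^*_j=Y_{j-1}+1)$ is the largest atom of Binomial$(L-1,1/2)$, so
\begin{equation}\label{e:touch}
cL^{-1/2}\le\P(Y^*_j=Y_{j-1}+1)\le L^{-1/2}.
\end{equation}

\emph{(ii) Two walks with the same inputs.} Start two walks at adjacent sites, with the same inputs and environment. Once they meet, they stay together. Until then, their gap is a lazy simple random walk, which moves up and down with probability $\E p(1-p)\ge3/16$ each. By the reflection principle, the probability that they have not met after $k$ rounds is at most $C(k+1)^{-1/2}$.

\emph{(iii) Two walks with independent inputs.} Let
\[
\alpha_{j,a}=\P(Y_{j-1}=a\mid\text{environment}),\qquad
\beta_{j,a}=\P(Y^*_j=a+1\mid\text{environment}).
\]
We claim that
\begin{equation}\label{e:collision}
\sum_{j,a}\E\alpha_{j,a}^2\le C\sqrt L,\qquad\sum_{j,a}\E\beta_{j,a}^2\le C\sqrt L.
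\end{equation}
Run $Y$ and $Y'$ with independent inputs in the same environment. Their difference $\Delta_j$ is an integer valued martingale with increments in $\{-1,0,1\}$, and $\sum_a\E\alpha_{j,a}^2=\P(\Delta_{j-1}=0)$. Two walks at the same site separate whenever its threshold lies strictly between $\Sigma_j$ and $\Sigma_j'$. This has probability $\E(|\Sigma_j-\Sigma_j'|-1)_+/m_*$. That number is positive for each $m\ge2$ and has a positive limit as $m\to\infty$, so it is at least $c$. Away from zero, $|\Delta_j|$ has mean increment zero. Consequently,
\[
c\sum_{j=1}^L\P(\Delta_{j-1}=0)\le\E|\Delta_L|\le\sqrt L.
\]
The same argument, applied backward in time to two dual walks, gives the second bound.

\subsection{Proof of the lower bound $d^{5/6}N^{-1/3}$}

For a bit index $b=(j,a,x,y)$, let $\pi_b(X)$ indicate that flipping $\omega_b$ changes $f(X)$. This happens exactly when
\begin{equation}\label{e:pivotal}
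Y_{j-1}=a,\qquad(x_j,y_j)=(x,y),\qquad\Sigma_j=t_{j,a},\qquad Y_j^*=a+1.
\end{equation}
Let $X$ be a test point independent of the data. Put
\[
\Pi=\sum_b\pi_b(X),\qquad q_b=\E(\pi_b(X)\mid\text{environment}),
\]
and let $U_b$ indicate that $\pi_b$ vanishes at all $N$ sample points.

Fix an estimator, and let $\mathcal E=|\hat f(X)-f(X)|$. Flipping $\omega_b$ preserves the law of the environment, and it preserves the event $\pi_b(X)U_b=1$. On that event, it leaves the data unchanged and changes $f(X)$ by one. Hence $\E[\mathcal E\pi_b(X)U_b]\ge\frac12\E[\pi_b(X)U_b]$. Sum over $b$ and apply the Cauchy--Schwarz inequality. This gives a discrete analogue of the van Trees inequality \cite{GL}:
\begin{equation}\label{e:vantrees}
\E\mathcal E^2\ \ge\ \frac{\big(\sum_b\E[q_b(1-q_b)^N]\big)^2}{4\,\E\Pi^2}.
\end{equation}

\emph{The denominator.} Write $\Pi=\sum_j\Pi_j$, where $\Pi_j$ indicates that $\Sigma_j=t_{j,Y_{j-1}}$ and $Y_j^*=Y_{j-1}+1$. Given the earlier rounds, the first of these events has probability $1/m_*$. By (\ref{e:touch}), $\E\Pi\le\sqrt L/m_*$.

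For $j<k$, the event $\Pi_j\Pi_k=1$ requires all of the following:
\begin{enumerate}
\item $\Sigma_j=t_{j,Y_{j-1}}$;
\item the walks placed at $Y_{j-1}$ and $Y_{j-1}+1$ at time $j$ have not met by time $k-1$;
\item $\Sigma_k=t_{k,Y_{k-1}}$;
\item $Y^*_k=Y_{k-1}+1$.
\end{enumerate}
The second is necessary because those two walks must end on opposite sides of the final threshold. Reveal the rounds in order. By fact (ii) and (\ref{e:atoms}),
\[
\E\Pi_j\Pi_k\le\frac1{m_*}\cdot\frac C{\sqrt{k-j}}\cdot\frac1{m_*}\cdot\frac1{\sqrt{L-k+1}}.
\]
Summing over $j<k$ yields
\begin{equation}\label{e:second}
\E\Pi^2\le C\Big(\frac{\sqrt L}m+\frac L{m^2}\Big).
\end{equation}

\emph{The numerator.} By (\ref{e:pivotal}), for $b=(j,a,x,y)$,
\[
q_b=\alpha_{j,a}\,\beta_{j,a}\,m^{-3}\,\one\{0\le t_{j,a}-x-y\le m-1\}.
\]
The variables $\alpha_{j,a}$, $\beta_{j,a}$ and $t_{j,a}$ are independent. The product of the last two factors, summed over $x$ and $y$, has mean $1/m_*$.

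Let $J=\{j\in[L]:L/3\le j\le2L/3+1\}$, which has at least $L/3$ elements. By (\ref{e:touch}),
\[
\sum_{j\in J}\sum_a\E[\alpha_{j,a}\beta_{j,a}]\ge c\sqrt L.
\]
Let $\lambda=C_1/\sqrt L$. For $j\in J$, (\ref{e:atoms}) bounds both $\E\alpha_{j,a}$ and $\E\beta_{j,a}$ by $\sqrt{3/L}$. Independence and (\ref{e:collision}) give
\[
\sum_{j\in J}\sum_a\E[\alpha_{j,a}\beta_{j,a}\one\{\alpha_{j,a}>\lambda\}]
\le\frac{\sqrt{3/L}}\lambda\sum_{j,a}\E\alpha_{j,a}^2\le\frac{C\sqrt L}{C_1}.
\]
The same bound holds for the event $\beta_{j,a}>\lambda$. Choose the absolute constant $C_1$ so large that these two terms together remove at most half of $c\sqrt L$.

When $\alpha_{j,a},\beta_{j,a}\le\lambda$, we have $Nq_b\le C_1^2N/(Lm^3)\le C_1^2$. Also $q_b\le m^{-3}\le1/8$, so $(1-q_b)^N\ge e^{-2C_1^2}$. Therefore
\begin{equation}\label{e:first}
\sum_b\E[q_b(1-q_b)^N]\ge c\sqrt L/m.
\end{equation}

Substituting (\ref{e:second}) and (\ref{e:first}) into (\ref{e:vantrees}) gives $\E\mathcal E^2\ge c\min\{1,\sqrt L/m\}$. Since $m\le2\max\{2,(N/L)^{1/3}\}$ and $L\ge d/5$, this is at least $c\min\{1,d^{5/6}N^{-1/3}\}$. The worst case risk is at least this average over environments. \qed

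\subsection{Proof of the lower bound $dn/N$}

In the latent design with $n$ even, choose signs $\omega_{i,u}$ subject to $\omega_{i,2k}=-\omega_{i,2k-1}$. Let $W$ be Bernoulli with mean
\[
f(x)=\frac12+\frac14\tanh\Big(\gamma\sum_{i=1}^d\omega_{i,x_i}\Big),\qquad\gamma^2=\min\{1/d,\,n/N\}.
\]
This is a chain. The $\omega_{i,X_i}$ are independent fair signs, so $\theta_{\{i\}}(u)=1/2+\kappa\omega_{i,u}$, where
\[
\kappa=\tfrac18\E[\tanh(\gamma U+\gamma)-\tanh(\gamma U-\gamma)]
\]
and $U$ is a sum of $d-1$ fair signs. As $\P(|\gamma U|\le2)\ge3/4$, we have $\kappa\ge c\gamma$.

The $dn/2$ functions $\sqrt{n/2}\,(\one\{x_i=2k-1\}-\one\{x_i=2k\})$ are orthonormal. The corresponding coefficients of $f$ are $\kappa\sqrt{2/n}\,\omega_{i,2k-1}$. Flipping one pair of signs changes $f$ by at most $\gamma/2$, on a set of probability $2/n$. Since $1/4\le f\le3/4$, the squared Hellinger distance for one observation is at most $\min\{1/2,C/N\}$. Bessel's inequality and Lemma \ref{L:standard}(b) give
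\[
R\ge c\cdot\frac{dn}2\cdot\frac{2\kappa^2}n\ge c\min\{1,dn/N\}.
\]
This completes the proof of Theorem \ref{T:minimax}. \qed

\section{Proofs for a known tree}\label{a:known}

\subsection{Proof of Theorem \ref{T:known}(a)}

\emph{One pass.} Condition on $g$, and put
\[
v=\E(W-g(X))^2\le\sigma^2+\|f-g\|_1,\qquad M=(m+1)^2+n.
\]
Every vertex has at most $M$ cells. These depend only on batches of smaller height. Given those batches, $\hat\mu_I$ is unbiased for $\mu_I=\E(\theta_S(X_S)\mid X_S\in I)$, and
\[
\sum_Ip_I\,\E|\hat\mu_I-\mu_I|\le\sum_I\sqrt{\frac{\E[(W-g(X))^2\one\{X_S\in I\}]}s}\le\sqrt{\frac{Mv}s}.
\]
Clipping to $[0,1]$ does not increase the error, and rounding adds at most $1/(2m)$.

It remains to bound the mean distance between $\theta_S$ and its cell averages. At a leaf, this is zero in the latent design, and at most $1/m$ in the observed design by monotonicity. At an internal vertex, resample $X_A$ given $\hat\theta_A$ to obtain $X_A'$. Independently, resample $X_B$ given $\hat\theta_B$ to obtain $X_B'$. Then $(X_A',X_B')$ is a fresh draw from the cell of $X_S$. By Jensen's inequality, the distance in question is at most
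\[
\E|\theta_S(X_A,X_B)-\theta_S(X_A',X_B)|+\E|\theta_S(X_A',X_B)-\theta_S(X_A',X_B')|.
\]
By Lemma \ref{L:order}, this equals
\[
\E|\theta_A(X_A)-\theta_A(X_A')|+\E|\theta_B(X_B)-\theta_B(X_B')|
\le2\|\hat\theta_A-\theta_A\|_1+2\|\hat\theta_B-\theta_B\|_1.
\]

Write $e_S=\E\|\hat\theta_S-\theta_S\|_1$ and $\zeta=2/m+\sqrt{Mv/s}$. We have shown that $e_S\le\zeta$ at leaves, and $e_S\le2e_A+2e_B+\zeta$ elsewhere. There are fewer than $2d$ vertices, so with $\Gamma=d\,2^{D+1}$,
\begin{equation}\label{e:pass}
\E\big(\|\hat\theta_{[d]}-f\|_1\mid g\big)\le\Gamma\bigg(\frac2m+\sqrt{\frac{M(\sigma^2+\|f-g\|_1)}s}\bigg).
\end{equation}

\emph{Iteration.} Let $g_0=0$ and $\varepsilon_k=2^{-k}$. Obtain $g_k$ from $g_{k-1}$ by a pass with
\[
m_k=4\Gamma/\varepsilon_k,\qquad
s_k=\big\lceil4\Gamma^2\big((m_k+1)^2+n\big)(\sigma^2+2\varepsilon_k)/\varepsilon_k^2\big\rceil.
\]
By (\ref{e:pass}), Jensen's inequality and induction, $\E\|g_k-f\|_1\le\varepsilon_k$. The batch sizes grow geometrically. Reaching an accuracy $\varepsilon<1$ therefore uses at most
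\[
CD\Gamma^4(\varepsilon^{-2}+n)(\sigma^2+\varepsilon)\varepsilon^{-2}
\]
observations. This is at most $N$ when $\varepsilon=C'\varrho(N/(Dd^416^D))$, for a large enough absolute constant $C'$. If that value is at least one, we return $g_0$.

\emph{Running time.} The estimate $g$ is computed by tables on $T$. Its partial mean at $S$ is a function of its old label at $S$, and a downward recursion finds all these functions in $O(dm^2)$ operations. During the new pass, we maintain the joint law of the old and new labels at each vertex. From these laws at $A$ and $B$, $O(m^4)$ operations give all $p_I$, the first terms in (\ref{e:cell}), and then the joint law at $S$. A pass thus costs $O(d(m^4+n))$, plus $O(d)$ per observation. Since $m_k^3\le s_k$ and $n\le s_k$, the total is $O(dN^{4/3})$. \qed

\subsection{Proof of Theorem \ref{T:known}(b)}

Using projections as links, we may ignore all but three leaves. Every binary tree on three leaves adds one input at a time. Estimates may be clipped to $[0,1]$, after which absolute error dominates squared error. Appendix \ref{a:lower} with $d=3$ therefore gives the term $N^{-1/3}$, without noise.

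For the other terms, we use families in which each of $M$ bits changes $f$ by $\Delta$ on its own set of probability $p$, and these sets are disjoint. If Lemma \ref{L:standard}(b) applies, the absolute error is at least $cMp\Delta$. In the first two families, $1/4\le f\le3/4$ and $W=f(X)+\sigma\eta/4$, where $\eta$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. The square root of this density is Lipschitz. A bit flip therefore has squared Hellinger distance at most $p\min\{1,C\Delta^2/\sigma^2\}$.

\emph{The term $(\sigma^2/N)^{1/4}$.} We may assume that it exceeds $N^{-1/3}$. Let $m$ be the least power of two with $m\ge\max\{2,(N/\sigma^2)^{1/4}\}$. In the latent design, $m$ divides $n$. Round two inputs to levels $x,y\in\{0,\ldots,m-1\}$, and take $f=1/4+(x+y+\omega_{xy})/(4m)$. Here $M=1/p=m^2$ and $\Delta=1/(4m)$, so the error is at least $c/m$.

\emph{The term $\sigma\sqrt{n/N}$.} For $\sigma>0$, take $f=1/4+\Delta\omega_{X_1}$, with $\Delta=\frac12\sigma\sqrt{n/N}$ and $M=1/p=n$.

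\emph{The term $n/N$.} If $N>n^2$, it is smaller than $N^{-1/3}$. Otherwise, let $k=\lfloor n^2/N\rfloor\in[n]$, and take $W=f(X)=\omega_{X_1}\one\{X_2\le k\}$. Here $M=n$ and $\Delta=1$. The squared Hellinger distance is $p=k/n^2\le1/N\le1/2$, and $Mp\ge n/(2N)$. \qed

\section{Proof of Theorem \ref{T:sq}}\label{a:sq}

We hide a periodic ridge function, of the kind used in \cite{SVWX}, in the root link. We then apply the correlation argument of \cite{BFJKMR}.

Let $\Phi$ be the standard normal distribution function, and put $Z_i=\Phi^{-1}(X_i)$. For a sign vector $s$ with $\sum_is_i=0$, and for $\lambda>0$, define
\[
U=\frac1{\sqrt d}\sum_iZ_i,\qquad U_s=\frac1{\sqrt d}\sum_is_iZ_i,\qquad
f_s=\one\{U+\lambda^{-1}\cos(\lambda U_s)>0\}.
\]
Since $|\sin|\le1$, the function $f_s$ is non-decreasing in each of $\sum_{s_i=1}Z_i$ and $\sum_{s_i=-1}Z_i$. Up to an increasing transformation, each sum is computed on a balanced tree by the normal $H$-function $\Phi((\Phi^{-1}(a)+\Phi^{-1}(b))/\sqrt2)$. Thus, off a null set, $f_s$ is a chain of depth $\log_2d$.

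By Hoeffding's inequality and greedy selection among vectors of the form $(s',-s')$, there is a set $\mathcal S$ of at least $e^{d/16}/2$ such vectors with $|\langle s,\tilde s\rangle|\le d/2$ for $s\ne\tilde s$. We can also ensure that $|\mathcal S|\ge2$, since there are two orthogonal vectors of this form.

For distinct $s,\tilde s\in\mathcal S$, the pair $(\lambda U_s,\lambda U_{\tilde s})$ modulo $2\pi$ is independent of $U$. Its Fourier coefficient at $(j,k)$ is at most $e^{-\lambda^2(j^2+k^2)/4}$. For $\lambda\ge C$, its density relative to the uniform law is therefore within $\kappa=Ce^{-\lambda^2/4}\le1/2$ of one.

Let $\bar f$ be the function of $U$ obtained from $f_s$ by averaging over a uniform phase in place of $\lambda U_s$. Put $g_s=f_s-\bar f$. For $s\ne\tilde s$, the density bound gives
\[
|\langle g_s,g_{\tilde s}\rangle|\le\kappa,\qquad
\|f_s-f_{\tilde s}\|_1\ge(1-\kappa)\,\E[2\bar f(1-\bar f)]\ge c_1/\lambda,
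\]
for an absolute constant $c_1>0$. The last step uses $1/3\le\bar f\le2/3$ when $|U|\le1/(2\lambda)$. Take $\lambda=c_1/(3\varepsilon)$. Then any function is within $\varepsilon$ of at most one $f_s$.

Fix the random choices of the algorithm, and run it with the exact answers for $W\mid X\sim\mathrm{Bernoulli}(\bar f)$. For a query $q$, the true answer under $f_s$ differs from this one by $\langle h,g_s\rangle$, where $h=q(\cdot,1)-q(\cdot,0)$ and $\|h\|_2\le2$. The Gram matrix of the $g_s$ has norm at most $1+\kappa|\mathcal S|$, so
\[
\sum_{s\in\mathcal S}\langle h,g_s\rangle^2\le4(1+\kappa|\mathcal S|).
\]
Hence all $Q$ answers are within tolerance for all but a fraction $4Q\tau^{-2}(|\mathcal S|^{-1}+\kappa)$ of the vectors $s$. The resulting output is accurate for at most one $s$. Averaging over $s$ and over the random choices gives
\[
\frac23\le\frac12+\frac{4Q}{\tau^2}\big(2e^{-d/16}+Ce^{-\lambda^2/4}\big),
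\]
which proves the theorem. \qed

\section{Auxiliary results}\label{a:aux}

The first lemma is a version of Pierce's quantization bound \cite{Pierce}.

\begin{lemma}\label{L:quant}
Let $\theta$ be a random variable with standard deviation $r$, and let $\delta>0$. The line can be partitioned into at most $1+2r/\delta$ intervals, each of positive probability, with the following property. If $\theta'$ is a conditionally independent copy of $\theta$ given its interval, then $\E|\theta-\theta'|\le8\delta$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. Otherwise, let $k=\lceil r/\delta\rceil$ and $U=(\theta-\E\theta)/r$. Round $U$ toward zero to one of the points $\pm u_j$, where $u_j/(1+u_j)=j/k$ for $0\le j<k$. This defines $2k-1\le1+2r/\delta$ intervals. If $u\ge0$ is rounded to $u_j$, then
\[
\frac{u-u_j}{(1+u)(1+u_j)}=\frac u{1+u}-\frac{u_j}{1+u_j}\le\frac1k.
\]
The mean rounding error is thus at most $\E(1+|U|)^2/k\le4/k$, and $\E|\theta-\theta'|\le8r/k\le8\delta$. Intervals of probability zero can be merged with their neighbors.
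\end{proof}

\begin{lemma}\label{L:tree}
For every chain with $d$ leaves, $\sum_{S\text{ internal}}r_Sr_B\le\sqrt d$, where $B$ is the child of $S$ with $|B|\le|A|$.
\end{lemma}
\begin{proof}
Fix $S$, and write $a=|A|\ge b=|B|$ and $k=a+b$. We use first $r_A^2\le r_S^2-r_B^2$, and then $r_S\ge r_B$ and $a\ge b$:
\begin{align*}
r_S^2\sqrt k-r_A^2\sqrt a-r_B^2\sqrt b
&\ge r_S^2(\sqrt k-\sqrt a)+r_B^2(\sqrt a-\sqrt b)\\
&\ge\tfrac12r_S^2(\sqrt k-\sqrt a)+\tfrac12r_B^2(\sqrt k-\sqrt b)\\
&\ge r_Sr_B\sqrt{(\sqrt k-\sqrt a)(\sqrt k-\sqrt b)}.
\end{align*}
The product under the last square root is at least $ab/(4k)\ge1/8$. Summed over the internal vertices, the left side telescopes to at most $r_{[d]}^2\sqrt d\le\sqrt d/4$. Hence $\sum r_Sr_B\le\sqrt{8d}/4\le\sqrt d$.
\end{proof}

The last lemma records two published results. Part (a) is Theorem 7.1 of \cite{GKKW}. Part (b) is Assouad's lemma, combined with Le Cam's inequality for the Hellinger affinity \cite[Chapter 2]{Tsybakov}. We normalize the squared Hellinger distance as $1-\int\sqrt{dP\,dP'}$.

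\begin{lemma}\label{L:standard}
\begin{enumerate}
\item[(a)] Let $W\in[0,1]$ have conditional mean $f(X)$, and let $\mathcal N$ be a finite set of $[0,1]$-valued functions. The least squares estimator over $\mathcal N$, based on $N$ independent observations, satisfies
\[
\E\|\hat f-f\|_2^2\le2\min_{g\in\mathcal N}\|g-f\|_2^2+C(1+\log|\mathcal N|)/N.
\]
\item[(b)] Let laws $P_\omega$ be indexed by $\omega\in\{0,1\}^M$. Suppose that any two whose indices differ in one bit have squared Hellinger distance at most $\min\{1/2,C/N\}$. Then every estimator of $\omega$ from $N$ independent observations has worst case expected Hamming error at least $cM$, where $c$ depends only on $C$.
\end{enumerate}
\end{lemma}

\end{document}
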